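# How much can the (1,1) shift accelerate extended shift-splitting for nonsymmetric saddle point problems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parameterized extended shift-splitting (PESS) method allows an arbitrary symmetric positive definite shift $P$ in the (1,1) block $A$ of a saddle point matrix. We fix the (2,2) shift and bound what any $P$ can achieve. Let there be $m$ primal unknowns and $n$ constraints, and let $\bar d$ be the mean eigenvalue of the inverse of the scaled Schur complement. We measure clustering by the spectral radius $r$ of the inverse saddle point matrix times the shift. If $A$ is positive definite with numerical range in a sector of half-angle $\phi\in(0,\pi/2)$, then $r\ge c_\phi\,(n/(m+n))^{2\phi/\pi}\bar d$ for every $P$. We construct problems attaining this order for all $m\ge n$. For symmetric $A$, the minimum of $r$ is exactly $\bar d/2$ on every problem. We also bound the worst-case number of stationary steps needed to reach a tolerance $\delta$ in the norm defined by the shift, for splitting weight $l\ge1$. Up to rounding, no $P$ improves on $P=0$ by more than the factor $\frac{1+\delta}{2(1-\delta)}\sec^2\phi\,\log(1/\delta)$. For $\delta\le e^{-1}$, the factor $\frac12\log(1/\delta)$ is approached by symmetric problems.

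**KEYWORDS**

lower bound, optimal shift, saddle point problem, sectorial matrix, shift-splitting

## 1 | INTRODUCTION

We study the linear system

$$\mathfrak Au=b,\qquad \mathfrak A=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix},\tag{1}$$

where $A\in\mathbb R^{m\times m}$ has a positive definite symmetric part $H$ and $B\in\mathbb R^{m\times n}$ has rank $n\le m$. Reference 1 surveys its applications. Put $N=m+n$ and $S=A-H$. We measure nonsymmetry by an angle $\phi\in[0,\pi/2)$ such that

$$\|H^{-1/2}SH^{-1/2}\|_2\le\tan\phi .\tag{2}$$

Equivalently, the numerical range of $A$ lies in the closed sector $\mathcal S_\phi=\{z:|\arg z|\le\phi\}\cup\{0\}$.

Shift-splitting was introduced by Bai et al. [2] and applied to (1) by Cao et al. [3]. Zheng and Lu [4] allowed matrix shifts, Huang et al. [5] added a weight $l>0$, and Wang and Li [6] combined the two for symmetric $A$. Vakili, Ebadi and Vuik [7] treated nonsymmetric $A$. Their PESS preconditioner and iteration matrix are

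$$\mathcal P=\Omega+l\mathfrak A,\qquad \Omega=\operatorname{diag}(P,Q),\qquad \Gamma=I-\mathcal P^{-1}\mathfrak A .$$

We absorb their scalars $\hat\alpha\ge0$ and $\hat\beta>0$ into $P$ and $Q$. Thus $Q$ is symmetric positive definite (SPD), and we allow every symmetric positive semidefinite $P$.

Reference 7 gives convergence for $l\ge\frac12$ and enclosures for the eigenvalues of $\mathcal P^{-1}\mathfrak A$. Ahmad and Khatun [8] later gave a convergence criterion and further enclosures for a three-by-three analogue. These results describe given shifts and do not say how good the best shift can be. In Reference 7, $P$ is a small multiple of $H$, and a Frobenius norm heuristic favors $P\to0$.

Letting both shifts tend to zero makes the problem trivial, but a small $Q$ spoils the conditioning of the inner matrix $P+lA+l^2BQ^{-1}B^T$. We therefore fix $Q$ and optimize over $P$. Define

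$$\Sigma=B^TA^{-1}B,\quad D=Q^{1/2}\Sigma^{-1}Q^{1/2},\quad \bar d=\frac{\operatorname{tr}D}{n},\quad d_{\max}=\lambda_{\max}\Big(\frac{D+D^T}2\Big),\quad r(P)=\rho(\mathfrak A^{-1}\Omega).$$

The number $r(P)$ controls the clustering of the preconditioned matrix (see (4)), and $r(0)=\rho(D)$. Our main result, contained in Theorems 3–5, is

$$\sup\frac{\bar d}{r(P)}=2\quad(\phi=0),\qquad\qquad \sup\frac{\bar d}{r(P)}\asymp\Big(\frac{m+n}{n}\Big)^{2\phi/\pi}\quad(0<\phi<\pi/2).$$

The supremum is over all shifts and all problems of the given size that satisfy (2). The implied constants depend only on $\phi$. Thus the symmetric barrier of two disappears for every positive angle. For symmetric $A$, the value two is attained on every problem.

Much less can be gained at a fixed tolerance. For $l\ge1$ and tolerance $10^{-6}$ in the $\Omega$-norm, no $P$ divides the worst-case number of stationary steps by more than $7\sec^2\phi$, up to rounding (Theorem 1). The constant in that theorem is essentially sharp for symmetric $A$ (Theorem 2).

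The closest results known to us concern differential equations. Hwang et al. [9] and Lelièvre et al. [10] showed that the best skew-symmetric perturbation of an SPD drift has the arithmetic mean of the eigenvalues as its decay rate; see also Reference 11. We borrow their use of a basis in which a matrix has constant diagonal. Freitas and Lancaster [12] studied the related problem of optimal damping, whereas our $P$ plays the part of the mass matrix. The exponent $2\phi/\pi$ is familiar from the theory of Volterra operators [13]. To our knowledge, the bounds proved here are new.

Section 2 scales the iteration and describes a family of shifts. Section 3 bounds the number of steps, and Section 4 contains the spectral results. Two examples follow in Section 5, and Section 6 concludes.

## 2 | DESCRIPTION OF THE SCALED ITERATION AND OF A FAMILY OF SHIFTS

Set

$$X=\Omega^{1/2}\mathfrak A^{-1}\Omega^{1/2},\qquad \widetilde\Gamma=I-(lI+X)^{-1}.$$

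Then $\Omega^{1/2}\Gamma=\widetilde\Gamma\,\Omega^{1/2}$. The eigenvalues $\mu_1,\dots,\mu_N$ of $X$ are those of $\mathfrak A^{-1}\Omega$, and the eigenvalues of $\mathcal P^{-1}\mathfrak A$ are $\lambda_j=1/(l+\mu_j)$. Norms are Euclidean or spectral. The columns of $Z$ form a basis of $\ker B^T$.

**Lemma 1.** *The matrix $X+X^T$ is positive semidefinite, and*

$$X=\begin{pmatrix}Y&X_{12}\\X_{21}&D\end{pmatrix},\qquad Y=P^{1/2}Z(Z^TAZ)^{-1}Z^TP^{1/2}.$$

*The numerical ranges of $Y$ and $D$ lie in $\mathcal S_\phi$, and $D+D^T$ is positive definite. If $A$ is symmetric or $m=n$, then $X_{21}=-X_{12}^T$.*

*Proof.* The symmetric part of $\mathfrak A$ is positive semidefinite, hence so is that of its inverse. Moreover,

$$\mathfrak A^{-1}=\begin{pmatrix}Z(Z^TAZ)^{-1}Z^T&-A^{-1}B\Sigma^{-1}\\ \Sigma^{-1}B^TA^{-1}&\Sigma^{-1}\end{pmatrix}.$$

For $m=n$, the off-diagonal blocks are $-B^{-T}$ and $B^{-1}$. Each value of the quadratic form of $Y$ is the conjugate of a value of the form of $A$. Finally, the vector $x=A^{-1}B\Sigma^{-1}y$ satisfies

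$$B^Tx=y,\qquad x^*Ax=y^*\Sigma^{-1}y,\tag{3}$$

which gives the claims about $D$. ■

Since $\operatorname{Re}\mu_j\ge0$, we obtain, with $r=r(P)$,

$$\frac r{l+r}\le\max_j|1-l\lambda_j|\le\frac r{\sqrt{l^2+r^2}},\qquad \rho(\Gamma)\ge1-\frac1{\sqrt{l^2+r^2}}.\tag{4}$$

So a lower bound on $r$ limits both the clustering at $1/l$ and the convergence factor.

**Lemma 2.** *Let $A$ be symmetric, $t>0$, and $W\in\mathbb R^{n\times n}$ nonsingular. There is an SPD matrix $P$ for which $X$ is orthogonally similar to*

$$tI_{m-n}\oplus X_W,\qquad X_W=\begin{pmatrix}0&-W\\W^T&D\end{pmatrix}.$$

*One can choose $W$ so that $\bar d/2$ is the only eigenvalue of $X_W$.*

*Proof.* Normalize $Z^TAZ=I$ and put $T=[\,Z,\ A^{-1}B\Sigma^{-1}Q^{1/2}\,]$. Then

$$T^TAT=\operatorname{diag}(I,D),\qquad T^TBQ^{-1/2}=\begin{pmatrix}0\\I\end{pmatrix}.$$

Define $P$ by $T^TPT=\operatorname{diag}(tI,W^TW)$. Congruence by $\operatorname{diag}(T,Q^{-1/2})$ takes $\mathfrak A$ to $\mathfrak A'=I\oplus\left(\begin{smallmatrix}D&I\\-I&0\end{smallmatrix}\right)$. It takes $\Omega$ to $\mathcal W^T\mathcal W$, where $\mathcal W=\operatorname{diag}(\sqrt t\,I,W,I)$. Hence $X$ is orthogonally similar to $\mathcal W\mathfrak A'^{-1}\mathcal W^T=tI\oplus X_W$.

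Choose an orthonormal basis in which all diagonal entries of $D$ equal $\bar d$. In that basis, let $W$ be upper triangular with $W+W^T=D$. Then

$$\det(zI-X_W)=\det(z^2I-zD+W^TW)=\det(zI-W^T)\det(zI-W)=(z-\bar d/2)^{2n}.\qquad■$$

## 3 | THE NUMBER OF STEPS OF THE PESS ITERATION

For $0<\delta<1$, put

$$L=\log(1/\delta),\qquad k_\delta(P)=\min\{k:\|\widetilde\Gamma^k\|\le\delta\}.$$

For SPD $P$, this is the number of steps that reduces every error by the factor $\delta$ in the $\Omega$-norm. For $P=0$, the matrix $X=\operatorname{diag}(0,D)$ is the limit of the matrices obtained as $P\to0$. The identity

$$\|((l-1)I+X)v\|^2=\|(lI+X)v\|^2-(2l-1)\|v\|^2-2\operatorname{Re}v^*Xv\tag{5}$$

shows that $\widetilde\Gamma$ is a contraction when $l\ge\frac12$.

The next proof uses Fejér's classical averaging over roots of unity; compare Reference 14.

**Theorem 1.** *For $l\ge\frac12$ and every $P$,*

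$$k_\delta(P)\ge\frac{1-\delta}{1+\delta}\,(2l-1+2d_{\max}).\tag{6}$$

*If $l\ge1$, then for every $P$,*

$$k_\delta(0)\le\Big\lceil\frac{1+\delta}{1-\delta}\cdot\frac{L}{2\cos^2\phi}\;k_\delta(P)\Big\rceil.\tag{7}$$

*Proof.* Suppose $\|\widetilde\Gamma^k\|\le\delta$. For a contraction $G$ with $\rho(G)<1$, the matrix $\mathcal H(G)=(I+G)(I-G)^{-1}$ has a positive semidefinite Hermitian part. The Neumann series gives

$$\sum_{\omega^k=1}\mathcal H(\omega\widetilde\Gamma)=k\,\mathcal H(\widetilde\Gamma^k).$$

The right side has norm at most $k(1+\delta)/(1-\delta)$. This number therefore bounds the Hermitian part of the single term $\mathcal H(\widetilde\Gamma)=(2l-1)I+2X$. Restricting to the (2,2) block proves (6).

Now let $P=0$ and write $d=d_{\max}$. Let $D_H$ be the symmetric part of $D$. By Lemma 1, $D=D_H^{1/2}(I+E)D_H^{1/2}$ with $E$ skew-symmetric and $\|I+E\|\le\sec\phi$. For a unit vector $v$ with $h=\operatorname{Re}v^*Xv\in[0,d]$, it follows that $\|Xv\|^2\le dh\sec^2\phi$. By (5),

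$$\|\widetilde\Gamma\|^2\le\max_{0\le h\le d}\Big(1-\frac{2l-1+2h}{l^2+(2l+d\sec^2\phi)h}\Big).$$

The maximum is taken at an endpoint. It thus equals $|(l-1+z)/(l+z)|^2$ with $z=0$ or $z=d(1+i\tan\phi)$. In both cases,

$$\log\Big|\frac{l+z}{l-1+z}\Big|=\int_{l-1}^l\operatorname{Re}\frac1{x+z}\,dx\ge\cos^2\phi\int_{l-1}^l\frac{dx}{x+d}\ge\frac{\cos^2\phi}{l+d-\frac12}.$$

Hence $k_\delta(0)\le\lceil(l+d-\frac12)L\sec^2\phi\rceil$, and (6) yields (7). ■

To match (6), we need a bound on powers. It is an instance of the Nehari–Sarason method [15].

**Lemma 3.** *Let $X_0$ be a real matrix of order $s$ with $X_0+X_0^T$ positive semidefinite and with the single eigenvalue $t>0$. Let $l\ge1$, $\sigma=l+t-\frac12$ and $0<\varepsilon<1$. Then $G=I-(lI+X_0)^{-1}$ satisfies*

$$\|G^k\|\le\exp(2s\operatorname{artanh}\varepsilon-k\varepsilon/\sigma).$$

*Proof.* By (5), $G$ is a contraction. Its only eigenvalue is $c=\frac{2\sigma-1}{2\sigma+1}$. Put

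$$\varrho=\frac{2\sigma-\varepsilon}{2\sigma+\varepsilon},\qquad \mathcal B(z)=\Big(\frac{z-c}{1-cz}\Big)^s,\qquad \psi(z)=\frac{z^k}{\mathcal B(z)}=\sum_{j\in\mathbb Z}\psi_jz^j\quad(|z|>c).$$

Let $h$ be the polynomial $\sum_{j>0}(1-\varrho^{2j})\psi_jz^j$. On the unit circle, $\psi-h=\sum_j\varrho^{j+|j|}\psi_jz^j$ is a Poisson average of $\psi(\varrho z)$. Therefore, on that circle,

$$|z^k-\mathcal Bh|=|\psi-h|\le\varrho^k\Big(\frac{1-\varrho c}{\varrho-c}\Big)^s=\varrho^k\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^s.$$

Since $\mathcal B(G)=0$, von Neumann's inequality bounds $\|G^k\|$ by the same number. Finally, $\varrho\le e^{-\varepsilon/\sigma}$. ■

**Theorem 2.** *Let $A$ be symmetric, $l\ge1$, $\delta\le e^{-1}$ and $0<\varepsilon\le\frac12$. Put $a=l+\bar d/2$. Some SPD matrix $P$ satisfies*

$$k_\delta(P)\le2(1+\varepsilon^2)\,d_{\max}+20\,\varepsilon^{-3}aL .$$

*Proof.* Let $g=\lceil\varepsilon^{-3}L\rceil\le2\varepsilon^{-3}L$ and $q=\max\{1,\lfloor n/g\rfloor\}$. Order the eigenvalues of $D$ decreasingly and divide them into $q$ groups according to their index modulo $q$. Let group $i$ have $g_i$ members with sum $\tau_i$. Each member after the first is at most the mean of the $q$ eigenvalues preceding it in the full list. Hence $\tau_i\le d_{\max}+n\bar d/q$.

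Apply the triangular construction of Lemma 2 on the invariant subspace of each group, and take $t=\bar d/2$. Then $X$ is an orthogonal direct sum of $tI$ and blocks of order $s_i=2g_i$. Block $i$ has the single eigenvalue $\tau_i/s_i$. With $\sigma_i=l-\frac12+\tau_i/s_i$, we claim that

$$s_i\sigma_i\le d_{\max}+4ga,\qquad \sigma_i\le\frac{d_{\max}+4ga}{2g}.$$

If $n\ge g$, this follows from $g\le g_i\le2g$ and $n/q\le2g$. If $n<g$, there is one group and $\sigma_1\le a$, so the claim again holds.

We have $\operatorname{artanh}\varepsilon\le\varepsilon+\varepsilon^3/2$. By Lemma 3, the $k$th power of each corresponding block of $\widetilde\Gamma$ has norm at most $\delta$ as soon as

$$k\ge(d_{\max}+4ga)\Big(2+\varepsilon^2+\frac L{2g\varepsilon}\Big).$$

The right side is at most $2(1+\varepsilon^2)d_{\max}+19\varepsilon^{-3}aL$. The block $tI$ needs only $k\ge aL$. Rounding up completes the proof. ■

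*Remark 1.* For symmetric $A$ and $l\ge1$, we have $k_\delta(0)\ge(l-1+d_{\max})L$. Fix $\delta\le e^{-1}$ and let $d_{\max}/a\to\infty$, for instance with $l=1$, $B=Q=I$ and $A=\operatorname{diag}(n,1,\dots,1)$. Theorem 2 gives $\min_Pk_\delta(P)\le(2+o(1))d_{\max}$, so the gain over $P=0$ is at least $(\frac12-o(1))L$. Thus (6) and (7) are sharp at $\phi=0$, apart from the factor $(1+\delta)/(1-\delta)$.

## 4 | THE SPECTRAL ANALYSIS OF THE BEST SHIFT

We first treat symmetric $A$. In that case $X$ has at most $2n$ nonreal eigenvalues [16]. The proof below also locates $m-n$ real ones.

**Theorem 3.** *If $A$ is symmetric, then $\max_j\operatorname{Re}\mu_j\ge\bar d/2$ for every $P$, and some SPD matrix $P$ gives $\mu_1=\dots=\mu_N=\bar d/2$. Consequently,*

$$\min_Pr(P)=\frac{\bar d}2,\qquad \min_P\max_j|1-l\lambda_j|=\frac{\bar d}{2l+\bar d},$$

*and, for $l\ge1$,*

$$\min_P\rho(\Gamma)=1-\frac1{l+\bar d/2}.$$

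*Proof.* Let $0\le y_1\le\dots\le y_m$ be the eigenvalues of $Y$. For real $x$, the matrix

$$\mathcal L(x)=\operatorname{diag}(I_m,-I_n)(X-xI)$$

is symmetric by Lemma 1. Denote its eigenvalues by $\ell_1(x)\le\dots\le\ell_N(x)$.

Fix $1\le j\le m-n$. For large negative $x$, the matrix $\mathcal L(x)$ has $n$ negative and $m$ positive eigenvalues, so $\ell_{n+j}(x)>0$. At $x=y_{n+j}$, its leading block has at least $n+j$ nonpositive eigenvalues, so $\ell_{n+j}(x)\le0$. Hence $\ell_{n+j}(x_j)=0$ for some $x_j\le y_{n+j}$.

If $k$ of the $x_j$ coincide, the kernel of $\mathcal L$ at that point has dimension at least $k$. Thus $x_1,\dots,x_{m-n}$ are eigenvalues of $X$, counted with multiplicity. The other $2n$ eigenvalues have sum

$$\operatorname{tr}Y+\operatorname{tr}D-\sum_jx_j\ge\operatorname{tr}D,$$

so one of them has real part at least $\bar d/2$. Lemma 2 with $t=\bar d/2$ gives attainment. The formulas follow from $\lambda_j=1/(l+\mu_j)$. ■

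*Remark 2.* Here $1/\bar d$ is the harmonic mean of the eigenvalues of $Q^{-1}\Sigma$. The choice $P=cH$ of Reference 7 cannot achieve this averaging. For symmetric $A$, it corresponds to $t=c$ and $W=(cD)^{1/2}$ in Lemma 2. The roots of $z^2-d_{\max}z+cd_{\max}$ are then eigenvalues of $X$, so $r(cH)\ge d_{\max}/2$ for every $c$.

*Remark 3.* Let $A$ be symmetric, $l\ge1$, $\delta\le e^{-1}$ and $a=l+\bar d/2\ge2$. Theorem 3 gives $k_\delta(P)\ge(a-1)L$. Together with Theorems 1 and 2, this shows that, with absolute constants,

$$\min_Pk_\delta(P)\asymp d_{\max}+(l+\bar d)L,\qquad k_\delta(0)\asymp(l+d_{\max})L .$$

For the rest of this section, let

$$0<\phi<\pi/2,\qquad \theta=2\phi/\pi,\qquad p=1/\theta>1.$$

Powers and logarithms are principal. The next proof uses a finite-dimensional form of Krein's spectral shift formula.

**Theorem 4.** *If (2) holds, then every $P$ satisfies*

$$r(P)\ge\bar d\,\max\Big\{\frac nN,\ \frac{\theta^2}7\Big(\frac nN\Big)^{\theta}\Big\}.$$

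*Proof.* By continuity we may take $P$ SPD. Then $\operatorname{Re}\mu_j>0$ by Lemma 2 of Reference 7. Write $r=r(P)$, and let $\nu_1,\dots,\nu_m\in\mathcal S_\phi$ be the eigenvalues of $Y$. We have

$$n\bar d=\sum_j\mu_j-\sum_j\nu_j.\tag{8}$$

Taking real parts gives $n\bar d\le Nr$, which is the first bound.

For $\operatorname{Re}w>0$, the Schur complement $\Delta(w)$ of $wI+Y$ in $wI+X$ has a positive definite Hermitian part. Moreover,

$$\operatorname{tr}\log\Delta(w)=\sum_j\log(w+\mu_j)-\sum_j\log(w+\nu_j).$$

Indeed, the two sides are analytic logarithms of the same function, and both are real for $w>0$. The left side has imaginary part at most $n\pi/2$ in modulus. Letting $w\to iy$ with real $y\ne0$, we find that

$$\psi(y)=\frac1\pi\Big(\sum_j\arg(iy+\mu_j)-\sum_j\arg(iy+\nu_j)-n\arg(iy)\Big)$$

satisfies $|\psi(y)|\le n$.

For $R>0$ and $\operatorname{Re}z\ge0$, put

$$t=\frac z{z+R},\qquad G(z)=z\,t^{p-1},\qquad F(z)=z-G(z).$$

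The argument of $t$ lies between $0$ and $\arg z$. Therefore

$$\operatorname{Re}G\ge0\ \text{ on }\mathcal S_\phi,\qquad |G(z)|\le|z|^pR^{1-p}.\tag{9}$$

The function $F$ is bounded, vanishes at $0$ and has a finite limit at infinity. Its derivative is

$$F'(z)=1-t^{p-1}-(p-1)t^{p-1}(1-t)=p(p-1)\int_t^1x^{p-2}(1-x)\,dx.$$

The first expression gives $|F'|\le p+1$. For $z=iy$ with $|y|\ge R$, we have $\frac12\le|x|\le1$ on the segment from $t$ to $1$. The second expression then gives $|F'(iy)|\le p^2R^2/y^2$. Hence

$$\int_{\mathbb R}|F'(iy)|\,dy\le6p^2R.$$

Integration by parts in the Poisson formula yields, for $\operatorname{Re}z>0$ and also for $z=0$,

$$F(z)=F(\infty)-\frac1\pi\int_{\mathbb R}\arg(iy+\bar z)\,dF(iy).$$

Both spectra are closed under conjugation, so

$$\Big|\sum_jF(\mu_j)-\sum_jF(\nu_j)\Big|=\Big|\int_{\mathbb R}\psi(y)\,dF(iy)\Big|\le6p^2nR.$$

Substitute $z=F(z)+G(z)$ in (8), take real parts and use (9). This gives

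$$n\bar d\le6p^2nR+Nr^pR^{1-p}.$$

The choice $R=r(N/n)^\theta$ yields $\bar d\le7p^2(N/n)^\theta r$. ■

To show that the exponent is exact, we first construct the rational function $v^T(A-zI)^{-1}v$ for a single constraint $v$, and then recover $A$ and $v$ from it. Let $V$ be the interior of $\mathcal S_\phi$. We use two classical results.

- *The positive real lemma* [17]. Let $g(w)=c^T(wI+E)^{-1}v_0$ be a minimal real realization, and let the eigenvalues of $E$ have positive real parts. If $\operatorname{Re}g(iy)\ge0$ for all real $y$, there is an SPD matrix $G$ such that $GE+E^TG$ is positive semidefinite and $Gv_0=c$.
- *Kato's theorem* [18]. If $E$ is nonsingular and $E+E^*$ is positive semidefinite, the numerical range of $E^\theta$ lies in $\mathcal S_{\theta\pi/2}$.

**Lemma 4.** *Let $f\neq0$ be a real rational function that vanishes at infinity and has all its poles in $V$. Suppose that, for every real $y$,*

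$$-\sum\operatorname{Res}(F_yf)\ge0,\qquad F_y(z)=\frac{z^p}{z^{2p}+y^2},\tag{10}$$

*where the sum is over the poles of $f$. Then $f(z)=v^T(A-zI)^{-1}v$, where $v$ is real and $A$ is real, positive definite and satisfies (2). The eigenvalues of $A$ are the poles of $f$, with the same multiplicities.*

*Proof.* Take a minimal real realization $f(z)=c^T(A_0-zI)^{-1}v_0$ and put $E=A_0^p$. The matrix $A_0=E^\theta$ is a polynomial in $E$, so $g(w)=c^T(wI+E)^{-1}v_0$ is also a minimal realization. Further, $\operatorname{Re}g(iy)=c^TF_y(A_0)v_0$, which is the left side of (10).

Take $G$ from the positive real lemma, and set $A=G^{1/2}A_0G^{-1/2}$ and $v=G^{1/2}v_0$. These realize $f$, and $A^p$ has a positive semidefinite symmetric part. By Kato's theorem, the numerical range of $A$ lies in $\mathcal S_\phi$. Thus the matrices $(\tan\phi)H\pm iS$ are positive semidefinite, and so $Hx=0$ implies $Sx=0$. Since $A$ is nonsingular, $H$ is positive definite. ■

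**Lemma 5.** *There are $K>1$ and a positive integer $q$, depending only on $\phi$, with the following property. For every integer $s>(2K)^p$, there are a real positive definite matrix $A$ of order $2qs-1$ satisfying (2) and a real vector $v$ such that*

$$0<v^TA^{-1}v\le2K,\qquad \det\begin{pmatrix}A-zI&v\\-v^T&-z\end{pmatrix}=(z-s^\theta)^{2qs}.$$

*Proof.* Fix an integer $q\ge3p+3$. The constants $c_i$ below depend only on $\phi$. Put

$$R=s^\theta,\qquad U=\{z\in V:\operatorname{Re}z^p>1\},\qquad \mathcal C=\partial U=\{(1+iy)^\theta:y\in\mathbb R\}.$$

The parametrization shows that $\int_{\mathcal C}|z|^{-2}|dz|<\infty$. For $z\in\overline U$ we have $|z|\ge1$. With $\omega=\phi-|\arg z|$, we also have

$$\operatorname{dist}(z,\partial V)=|z|\sin\omega\ge\theta|z|\sin p\omega=\theta|z|^{1-p}\operatorname{Re}z^p\ge\theta|z|^{1-p}.\tag{11}$$

*Step 1: a rational function that is small outside $U$.* We use a construction of Faber type. The function

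$$\Psi(z)=(1+z)^{-p-1}\Big(\frac{s+z^p}{s-z^p}\Big)^s$$

has exactly one pole in $V$, at $R$, and its order is $s$. On $\partial V$ we have $|\Psi|=|1+z|^{-p-1}$. On $\mathcal C$ we have

$$|\Psi(z)|\le\Big(\frac{s+1}{s-1}\Big)^s|z|^{-p-1}\le\frac9{|z|}.$$

Let $\xi$ be the principal part of $\Psi$ at $R$. It is a real rational function that vanishes at infinity. For $z\in V$, the integral of $\xi(\zeta)/(\zeta-z)$ over $\partial V$ is zero, as one sees by closing the contour outside $V$. Cauchy's formula therefore gives

$$\Psi(z)-\xi(z)=\frac1{2\pi i}\int_{\partial V}\frac{\Psi(\zeta)}{\zeta-z}\,d\zeta .$$

Let $z\in\overline U$. The part $|\zeta|\le|z|/2$ of the integral is $O(1/|z|)$. By (11), the remaining part is $O(|z|^{-p}|z|^{p-1})$. Both estimates are uniform in $s$. Hence $|\Psi-\xi|\le c_1/|z|$ on $\overline U$, and $|\xi|\le c_2/|z|$ on $\mathcal C$.

On the other hand, if $K$ is large enough, then for all $s>(2K)^p$,

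$$\xi(K)\ge(1+K)^{-p-1}e^{2K^p}-c_1\ge e^K.$$

Put $\eta=(\xi/\xi(K))^q$ and $\gamma=(c_2e^{-K})^q$. Then

$$\eta(K)=1,\qquad |\eta(z)|\le\gamma|z|^{-q}\quad\text{on }\mathcal C.$$

Take $K$ so large that $\gamma\le\frac12$ and the unit disc centered at $2K$ lies in $U$. By the maximum principle, $|\eta|\le\frac12$ everywhere outside $U$.

*Step 2: the function $f$.* Define

$$f(z)=z+\frac{(z-K)^2}{(2K-z)(1-\eta(z))^2}=\frac{K^2}{2K-z}+f_1(z),$$

where

$$f_1(z)=\Big(\frac{K^2}{2K-z}-z\Big)\Big(\frac1{(1-\eta(z))^2}-1\Big).$$

All poles of $f$ and $f_1$ lie in $U$, and $f_1=O(|z|^{1-q})$ at infinity. Since $|(1-\eta)^{-2}-1|\le10|\eta|$ when $|\eta|\le\frac12$,

$$|f_1(z)|\le20K^2\gamma|z|^{1-q}\quad\text{on }\mathcal C.\tag{12}$$

Also, $f(0)=K/(2(1-\eta(0))^2)\in(0,2K]$.

Because $\eta(K)=1$, the factor $(z-K)^2$ in $f(z)-z$ cancels. The only zero of $f(z)-z$ is therefore $R$, with multiplicity $2qs$. As $f(z)-z\sim-z$ at infinity,

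$$f(z)-z=-\frac{(z-R)^{2qs}}{\chi(z)}\tag{13}$$

in lowest terms, where $\chi$ is monic of degree $2qs-1$.

*Step 3: verification of (10).* Put $w=z^p$ and $w_1=(2K)^p$. For $z\in\overline U$, each of $|w|$, $w_1$ and $|w\pm iy|$ is at least one. Hence

$$|w_1\pm iy|\le|w\pm iy|+|w|+w_1\le3w_1|w|\,|w\pm iy|.$$

It follows that

$$|F_y(z)|\le9w_1|z|^{3p}F_y(2K).$$

In particular, $F_yf_1=O(|z|^{-2})$ at infinity in $\overline U$, so its residues can be summed by integrating over $\mathcal C$. Using (12), we obtain

$$-\sum\operatorname{Res}(F_yf)\ge K^2F_y(2K)-\frac1{2\pi}\int_{\mathcal C}|F_yf_1|\,|dz|\ge K^2F_y(2K)\,(1-c_3K^p\gamma).$$

Since $\gamma$ decays exponentially in $K$, this is positive for large $K$, uniformly in $s$ and $y$.

Lemma 4 now gives $A$ and $v$, with $\det(A-zI)=-\chi(z)$ and $v^TA^{-1}v=f(0)$. The required determinant equals $\det(A-zI)(f(z)-z)$, and (13) finishes the proof. ■

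**Theorem 5.** *For $0<\phi<\pi/2$ there is a constant $C_\phi$ with the following property. Let $m\ge n\ge1$, let $Q$ be SPD, and let $d>0$. There are a problem (1) satisfying (2) with $D=dI$ and an SPD matrix $P$ such that*

$$\mu_1=\dots=\mu_N=r(P)\le C_\phi\Big(\frac nN\Big)^{2\phi/\pi}d .$$

*For this problem $r(0)=\bar d=d$.*

*Proof.* Replacing $B$ by $BQ^{1/2}$ and scaling $\mathfrak A$ reduces the claim to $Q=I$ and any one value of $d$. Let $s=\lfloor N/(2qn)\rfloor$.

If $s\le(2K)^p$, then $N/n$ is bounded in terms of $\phi$. Any symmetric problem with $D=dI$ then works, by Theorem 3.

Otherwise, take $n$ copies of the system in Lemma 5. Add $N-2qsn$ unconstrained primal unknowns with coefficient matrix $s^\theta I$, and choose $P=I$. Then $D=dI$ with $d\ge1/(2K)$, and every eigenvalue of $X$ equals

$$s^{-\theta}\le(4qn/N)^\theta\le2K(4q)^\theta(n/N)^\theta d.\qquad■$$

## 5 | EXAMPLES

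**Example 1.** Consider the first test problem of Reference 7 on a $J\times J$ grid, with $h=1/(J+1)$ and viscosity $\kappa$. There

$$B=\begin{pmatrix}I\otimes F\\F\otimes I\end{pmatrix},\qquad H=\kappa\,I_2\otimes(I\otimes T_0+T_0\otimes I),$$

where $F=h^{-1}\operatorname{tridiag}(-1,1,0)$ and $T_0=h^{-2}\operatorname{tridiag}(-1,2,-1)$.

Let $y=\mathbf 1\otimes\mathbf 1$. We have $F\mathbf 1=e_1/h$ and $e_1^TT_0^{-1}e_1<h^2$. In each diagonal block of $H$, discard the Kronecker term in which $T_0$ acts on the factor $\mathbf 1$ of $By$. This gives

$$y^TB^TH^{-1}By\le2J/\kappa,\qquad \|y\|^2=J^2.$$

By (3), the symmetric part of $\Sigma^{-1}$ dominates $(B^TH^{-1}B)^{-1}$, because the latter gives the minimum of $x^THx$ under the constraint on $B^Tx$. For $Q=\beta I$ we conclude that $d_{\max}\ge\beta\kappa J/2$. By Theorem 1,

$$k_\delta(P)\ge\frac{1-\delta}{1+\delta}\,(2l-1+\beta\kappa J)\qquad\text{for every }P\text{ and every }l\ge\tfrac12.$$

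Thus no choice of $P$, even one that changes with the mesh, makes the worst-case count mesh independent at fixed $\beta$. The constant counts in Table 1 of Reference 7 were obtained with $\beta\kappa J\le0.128$, where this growth is not yet visible.

**Example 2.** For nonsymmetric $A$, Theorem 4 is sharp over the class, but it need not be sharp on each problem. Let $m=n$. By Lemma 1, $Y=0$ and $X_{21}=-X_{12}^T$, so

$$\operatorname{tr}X=\operatorname{tr}D,\qquad \operatorname{tr}X^3=\operatorname{tr}D^3-3\operatorname{tr}(X_{12}DX_{12}^T)\le\operatorname{tr}D^3 .$$

Since $\operatorname{Re}\mu^3\ge-3|\mu|^2\operatorname{Re}\mu$ when $\operatorname{Re}\mu\ge0$, every $P$ satisfies

$$r(P)^2\ge-\frac{\operatorname{tr}D^3}{3\operatorname{tr}D}.$$

Take $B=Q=I$ and

$$A=D=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}\oplus n^{-2}I_{n-2}.$$

Then $r(0)=1$ and $\bar d=O(1/n)$, but

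$$\inf_Pr(P)^2\ge1-\tfrac43\cos^2\phi-o(1)\qquad(n\to\infty).$$

For $\phi>\pi/6$, a single complex pair therefore prevents the averaging of Theorem 3.

## 6 | CONCLUSIONS

With the (2,2) shift fixed, the best (1,1) shift for a symmetric problem replaces the largest eigenvalue of $D$ by half the mean eigenvalue. For sector angle $\phi>0$, the largest possible gain over the mean has the exact order $((m+n)/n)^{2\phi/\pi}$. At a fixed tolerance and for $l\ge1$, the gain over $P=0$ in worst-case stationary steps is at most about $\frac12\sec^2\phi\,\log(1/\delta)$.

The optimal shifts are built from the Schur complement and are in general dense, so they mark the limits of the method and are not proposed as a practical choice. The results concern spectra and stationary steps, and they do not bound GMRES iteration counts. We have not determined the best constants for $\phi>0$ or the optimal $P$ for an individual nonsymmetric problem.
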